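\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{How Much Auxiliary Information Do\\ Model-Based Outcomes Need?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a group-level policy changes the distribution of the microdata, its effect on group-specific regression coefficients cannot be recovered from small groups alone. A known remedy takes each group's $k\times k$ population Jacobian from an outside source. We ask how much of this information is needed when $n$ units are sampled per group. For one coefficient of an IV model, the answer is exactly $\max\{k-n+1,1\}$ numbers per group. For a contrast of all $k$ cells of a saturated regression, it is exactly $\min\{\lceil k/n\rceil,k-1\}$. For the whole IV coefficient vector and $n\le k$, it is locally of order $1+k(k-n)/n$. The lower bounds cover every continuous auxiliary statistic and every estimator. The single-coefficient counts are attained by simple two-step estimators with standard inference. These savings require nonlinear statistics: in least squares, a table of population moments that is insufficient with one unit per group is insufficient at every fixed group size.
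\end{abstract}

\section{Introduction}

Many policy evaluations use a regression coefficient as the outcome. Researchers ask whether childcare lowers a municipality's child penalty, or whether a labor market reform changes local wage premia. \citet{AYZ}, henceforth AYZ, show why such questions are difficult even under random assignment. The policy moves the Jacobian of the group's moment conditions together with the parameter. Pooled regressions then use policy-dependent weights, and two-step Minimum Distance (MD) estimators discard a policy-dependent set of small groups. AYZ restore consistency at any group size by taking each group's population Jacobian from a census or a similar source.

This remedy is demanding. With $k$ regressors, it asks a statistical agency for a $k\times k$ table for every narrowly defined group. It also asks for the same table whether the researcher samples one unit per group or fifty. What is the least the agency must release, and at what rate can sampled units replace released numbers? We make three contributions.

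First, we characterize the releases that identify the policy effect with $n$ units per group. The relevant row of the inverse Jacobian must be a polynomial of degree at most $n-1$ on every level set of the release. If this fails, the data can be exactly independent of a randomized policy whose effect is constant and nonzero.

Second, we determine the smallest such release. For one coefficient in an instrumental variable (IV) model, $r\ge1$ numbers per group can suffice if and only if
\[
n+r\ge k+1 .
\]
Each additional unit thus replaces exactly one number, except that the last number can never be replaced. In saturated regressions, which underlie the child penalty application, units are more valuable: for $n\ge2$ the condition is $nr\ge k$. For the whole IV coefficient vector we find the answer up to a constant factor. For OLS with unrestricted regressors we prove upper and lower bounds that agree at $n=1$ and at $n\ge k-1$, but not in general.

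Third, we study the releases that agencies usually publish, namely tables of population moments. We characterize the tables that work. In least squares, larger groups never compensate for an insufficient table. In recursive systems of moments they can.

Our constructions build on two earlier ideas. \citet{DWH} show that reweighting samples by the determinant of the sample design matrix makes least squares unbiased. \citet{BJNW} use independent copies of the data to build higher-order orthogonal moments, and show that the inverse Jacobian, a nuisance parameter in their construction, can be replaced by a single scalar. We therefore do not regard the sufficiency of one number in large enough groups as new. Our contribution is the trade-off at all smaller group sizes and the proof that it cannot be improved. To our knowledge, no lower bound of this kind was available.

Our question also relates to work on random coefficients in short panels \citep{Chamberlain,GP}, on IV with few units per site \citep{dCD}, and on combining microdata with population moments \citep{IL}. The link between polynomials and unbiased estimation goes back to \citet{Halmos}, and \citet{DDL} exploit the related fact that short binary panels reveal only finitely many moments of the heterogeneity. Measuring information by the dimension of a continuous message follows \citet{MR}. Our main lower bound uses a classical device of complex analysis, counting the directions in which a function is strictly subharmonic \citep{AG}.

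Section~\ref{sec:framework} presents the framework and the identification criterion. Section~\ref{sec:md} constructs the estimator, Section~\ref{sec:min} determines the minimal release, and Section~\ref{sec:tables} treats tables. Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app:proofs}.

\section{Framework}\label{sec:framework}

\subsection{Motivating Example: Child Penalties}\label{sec:example}

Let $E_{g,i}\in\{1,\dots,k\}$ record the age at first birth of woman $i$ in group $g$, with one category serving as the comparison. Let $\pi_{g,j}$ be the population share of category $j$, and $\theta_{g,j}$ the mean earnings change $\Delta Y_{g,i}$ in that category. An age-standardized child penalty is a contrast $\tau_g=\sum_j c_j\theta_{g,j}$ with fixed nonzero weights. The estimator of AYZ weights observations by $1/\pi_{g,j}$, and so needs $k-1$ shares per group.

Suppose instead that the agency releases only the product $\pi_{g,1}\pi_{g,2}$. With two independently sampled women,
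\[
\frac{\mathbf 1\{E_{g,1}=1\}\,\Delta Y_{g,1}\,\mathbf 1\{E_{g,2}=2\}}{\pi_{g,1}\pi_{g,2}}
\]
is unbiased for $\theta_{g,1}$, and exchanging the two categories gives $\theta_{g,2}$. The second woman supplies the missing factor. With $n$ women, one product serves $n$ categories. With seven birth ages and a comparison category, the release shrinks from seven numbers at $n=1$ to four at $n=2$, two at $n=4$, and one at $n=8$. We will show that these counts are optimal.

\subsection{Formal Setup}

There are $G$ groups. Group $g$ receives a scalar policy $W_g$ and has potential distributions $F_g(w)$. We sample $n$ units $D_{g,i}=(Y_{g,i},X_{g,i},Z_{g,i})$ independently from $F_g=F_g(W_g)$. The outcome $Y\in\R^T$ is unrestricted, and the pair of $k\times T$ matrices $(X,Z)$ lies in a given set $\mathcal D$. The model-based outcome is
\[
\theta_g(w)=H_g(w)^{-1}m_g(w),\qquad H_g(w)=\E_{F_g(w)}[ZX^\top],\qquad m_g(w)=\E_{F_g(w)}[ZY].
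\]
Any just-identified linear moment function can be written in this way by taking $Z=I_k$. We drop the argument $w$ for realized values.

Let $\mathcal H$ be the affine hull of $\{zx^\top:(x,z)\in\mathcal D\}$. Jacobians are known to lie in a nonempty set $\mathcal U$ of invertible matrices, which is open in $\mathcal H$ and contained in the corresponding convex hull. The set $\mathcal U$ may be arbitrarily small, so none of our negative results relies on weak instruments or limited overlap.

\begin{assumption}\label{as:main}
(a) The pairs $(W_g,F_g(\cdot))$ are i.i.d. The policy takes values in a bounded set, has positive variance, and is independent of $F_g(\cdot)$.
(b) $\theta_g(w)=\alpha_g+B_0w$ for a constant $B_0\in\R^k$.
(c) For some compact $\mathcal U_0\subset\mathcal U$ and some $C<\infty$, almost surely and for all policy values $w$, $H_g(w)\in\mathcal U_0$ and $\E_{F_g(w)}[\|ZY\|^2+\|ZX^\top\|^2]\le C$.
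\end{assumption}

Parts (a) and (b) are the benchmark model of AYZ (their Assumption 3.1) with a bounded scalar policy. The response of $H_g(w)$ to the policy, and its dependence on $\alpha_g$, are left free. Throughout, $\|\cdot\|$ is the Frobenius norm.

A \emph{release} of dimension $r$ is a known continuous map $s:\mathcal U\to\R^r$, with $r=0$ meaning no auxiliary information. The researcher observes $(W_g,s(H_g),D_{g,1},\dots,D_{g,n})$. For a fixed vector $c$, the target is the effect $\beta=c^\top B_0$ of the policy on $\tau_g=c^\top\theta_g$. The release \emph{identifies} $\beta$ if any two populations that satisfy Assumption~\ref{as:main} and have the same distribution of observables have the same $\beta$. We write $r^\star(n)$ for the smallest dimension of such a release.

We focus on three models, all with $T=1$ and $k\ge2$.
\begin{itemize}
\item \textbf{IV.} $X$ and $Z$ are arbitrary vectors with first coordinate one, so $\mathcal H=\{H:H_{11}=1\}$. The target is a slope, $c=e_k$. Matrices in $\mathcal U$ have nonzero leading principal minors.
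\item \textbf{OLS.} As in the IV model, but with $Z=X$. Matrices in $\mathcal U$ are then positive definite.
\item \textbf{Saturated.} $Z=X\in\{e_1,\dots,e_k\}$, so $H=\diag(\pi)$ with $\sum_j\pi_j=1$. All entries of $c$ are nonzero.
\end{itemize}

\subsection{When Does a Release Identify the Effect?}

\begin{prop}[Identification Criterion]\label{prop:criterion}
A release identifies $\beta$ with $n$ units per group if and only if, for each of its level sets $\mathcal S$, there is a vector $P$ of polynomials of degree at most $n-1$ such that
\begin{equation}\label{eq:criterion}
P(H)^\top H=c^\top\qquad\text{for all }H\in\mathcal S .
\end{equation}
If this fails, there is a distribution of observables under which the release and the microdata are independent of $W_g$, and which is compatible with every $\beta$ in a neighborhood of zero.
\end{prop}

Sufficiency holds because $\tau_g=P(H_g)^\top m_g$ is then a polynomial of degree at most $n$ in population means. Necessity takes more work. Constant effects force the entire distribution of $\theta_g$ to be the same across policy levels up to a shift, so higher moments might identify $\beta$ even when the mean of $\tau_g$ is unidentified. The proof constructs populations that respect this restriction.

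\begin{remark}[What is being counted]
We count the coordinates of one continuous statistic that is released for every group. Some such convention is needed. Interleaving digits would pack $H_g$ into one number, and releasing a randomly chosen entry of $c^\top H_g^{-1}$ for each group would also permit unbiased estimation. Requiring the release to depend on $H_g$ alone is not important. Our lower bounds also hold for statistics of the whole distribution of $(X,Z)$ that are continuous in the probabilities on each finite support (Appendix~\ref{app:criterion}).
\end{remark}

\section{Minimum Distance Estimation}\label{sec:md}

We now construct a short release for the IV and OLS models. The idea is to partial out as many regressors as the sample allows and to leave the rest to the agency. Put $j=\min\{n,k\}$ and $x^\top=c^\top H^{-1}$. Let $A$ be the leading $(j-1)\times(j-1)$ block of $H$, with $\det A=1$ if $j=1$. The agency releases
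\begin{equation}\label{eq:release}
s(H)=\frac{(x_j,\dots,x_k)^\top}{\det A}\in\R^{k-j+1}.
\end{equation}
Let $\tilde X_{g,i}\in\R^j$ consist of the first $j-1$ regressors followed by $Y_{g,i}$. Let $\tilde Z_{g,i}\in\R^j$ consist of the first $j-1$ instruments followed by the inner product of $s(H_g)$ with the remaining instruments. The first-step estimator is
\[
\hat\tau_g=\frac{(n-j)!}{n!}\det\Big(\sum_{i=1}^n\tilde Z_{g,i}\tilde X_{g,i}^\top\Big).
\]
It involves no matrix inversion, so it exists for every group. Let $\hat\beta$ be the slope in the regression of $\hat\tau_g$ on $(1,W_g)$, and let $\beta^\star$ be the oracle slope that uses $\tau_g$ itself.

\begin{prop}[Estimation and Inference]\label{prop:estimation}
In the IV and OLS models, under Assumption~\ref{as:main}, $\E_{F_g}[\hat\tau_g]=\tau_g$. For fixed $n$,
\[
\sqrt G(\hat\beta-\beta)\xrightarrow{d}N(0,V^\star+V_n),
\]
where $V^\star=\Var[c^\top\alpha_g]/\Var[W_g]$ is the oracle variance and $V_n=O(1/n)$. The Eicker--Huber--White variance estimator from the second step is consistent. If $n\to\infty$ with $G$ at any rate, then $\sqrt G(\hat\beta-\beta^\star)\xrightarrow{p}0$.
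\end{prop}

At $n=1$ this is the estimator of AYZ. At $n\ge k$ the release \eqref{eq:release} equals $1/\det H$ and serves all coefficients at once. It can then be used as a weight in the ordinary two-step procedure. Let $\hat H_g$ and $\hat m_g$ be the sample moments, let $\hat\theta_g=\hat H_g^{-1}\hat m_g$, and set
\[
\omega_g=\frac{n^k(n-k)!}{n!}\,\frac{\det\hat H_g}{\det H_g}.
\]
When $\hat H_g$ is singular, read $\det(\hat H_g)\hat\theta_g$ as $\adj(\hat H_g)\hat m_g$.

\begin{corollary}[Determinant Weights]\label{cor:weights}
Suppose Assumption~\ref{as:main} holds, $T=1$, and $n\ge k$ is fixed. The solution $\hat B$ of
$\sum_g\omega_g(\hat\theta_g-\hat\alpha-\hat BW_g)(1,W_g)=0$
is $\sqrt G$-consistent for $B_0$ and asymptotically normal.
\end{corollary}

For OLS these are the weights of \citet{DWH}. Groups with a singular design receive weight zero, just as in the standard MD estimator, but discarding them now causes no selection bias.

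\section{The Minimal Release}\label{sec:min}

A different nonlinear statistic might conceivably be much shorter than \eqref{eq:release}. Our main result rules this out.

\begin{prop}[Units versus Numbers]\label{prop:main}
For every $n\ge1$ and every admissible $\mathcal U$:
\begin{enumerate}
\item[(a)] in the IV model, $r^\star(n)=\max\{k-n+1,\,1\}$;
\item[(b)] in the saturated model, $r^\star(n)=\min\{\lceil k/n\rceil,\,k-1\}$;
\item[(c)] in the OLS model, $\max\{k-2n+2,\,\lceil k/n\rceil\}\le r^\star(n)\le\max\{k-n+1,\,1\}$.
\end{enumerate}
\end{prop}

Since $r^\star(n)\ge1$, the inconsistency that AYZ find for GMM and MD in small groups is shared by every estimator that uses no auxiliary information. In the IV and OLS models, one number suffices exactly when $n\ge k$. The conditional moment restriction in AYZ's analysis of MD holds automatically in the saturated model, so imposing it does not lower the count in (b).

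\paragraph{Intuition.} A short release has a large level set. On that set, \eqref{eq:criterion} makes the solution of a linear system a polynomial of degree at most $n-1$ in the coefficients. This identity extends to complex matrices, where the solution can therefore grow no faster than $\|H\|^{n-1}$. Consider the matrix at which the solution is largest relative to this bound. Each degree of growth can protect the maximum in only one of the $k$ directions in which the equations can be perturbed. The level set must exclude the other $k-n+1$ directions, and each exclusion costs one released number.

The same argument applies to several coefficients at once. Roughly $k/(2n)$ of them are already as costly as all $k$, up to a constant.

\begin{prop}[All Coefficients]\label{prop:vector}
Consider the IV model with $n\le k$. Every release that identifies all of $B_0$ has dimension at least $1+k(k-n)/(8n)$. Conversely, every point of $\mathcal U$ has a neighborhood such that, if Jacobians are known to lie in it, a release of dimension at most $1+4k(k-n)/n$ identifies $B_0$.
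\end{prop}

\begin{remark}[Limits of the results]
We do not know the exact value in Proposition~\ref{prop:main}(c) for intermediate $n$, or the best constants in Proposition~\ref{prop:vector}. The counts concern point identification. They do not rule out informative bounds from shorter releases, and $V_n$ can be large when $n$ is small and $k$ is large.
\end{remark}

\section{Tables of Population Moments}\label{sec:tables}

The releases above are determinants, products, and ratios. Existing sources usually report means and cross-tabulations. Call a release a \emph{table} if it is linear in $H$. Let $\mathcal V$ be the linear space of differences between elements of $\mathcal H$ that have the same table. These are the directions that the table leaves unreported.

\begin{prop}[Tables]\label{prop:tables}
A table identifies $\beta$ with $n$ units per group if and only if
\begin{equation}\label{eq:nilpotent}
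c^\top H^{-1}(VH^{-1})^n=0\qquad\text{for all }H\in\mathcal U,\ V\in\mathcal V .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] a table that suffices for some $n$ suffices for $n=k$;
\item[(b)] if $Z=X$, a table that suffices for some $n$ suffices for $n=1$;
\item[(c)] in the IV and OLS models, a table suffices only if it determines all of $H$;
\item[(d)] if the matrices in $\mathcal H$ are block lower triangular with $b$ diagonal blocks, the table of these blocks identifies $B_0$ whenever $n\ge b$.
\end{enumerate}
\end{prop}

Part (b) covers every least squares specification, including event studies and mover designs. Part (c) shows that the form of the release matters greatly. In an OLS model with $k=10$ and $n\ge10$, a table needs all 54 free entries of $H_g$, while the determinant alone is enough.

Part (d) applies to a version of AYZ's job displacement example. Let $M\in\{-1,0,1\}$ be a worker's change in firm type, and let $E$ indicate displacement. The wage premium $\psi_g$ and the displacement effect $\tau_g$ solve
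\[
\E_{F_g}[M(\Delta Y-\psi_gM)]=0,\qquad \E_{F_g}[(1,E)^\top(\psi_gM-\delta_g-\tau_gE)]=0 .
\]
The two diagonal blocks depend only on the share of movers and the displacement rate. With these two shares and two workers per market, no cross-tabulation of mobility by displacement is needed.

\section{Conclusion}\label{sec:conclusion}

Auxiliary information is unavoidable when groups are small and the policy can change their Jacobians freely, but far less is needed than the full Jacobian. Units and released numbers trade off additively for an IV coefficient and multiplicatively in saturated regressions. In least squares, the savings cannot be obtained from tables. Two questions remain open: the exact trade-off for OLS with unrestricted regressors, and which release of a given dimension minimizes the variance of the estimated policy effect.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:criterion}}\label{app:criterion}

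\paragraph{Sufficiency.} On the level set $\{s=\sigma\}$, $\tau_g=P(H_g)^\top m_g$ is a polynomial of degree at most $n$ in $(H_g,m_g)$. In each monomial, replace the factors by the corresponding entries of $ZX^\top$ or $ZY$, taken from distinct units. This gives a statistic $\phi_\sigma(D_{g,1},\dots,D_{g,n})$ with $F_g$-mean $\tau_g$. By Assumption~\ref{as:main}(c), $\E_{F_g}|\phi_\sigma|$ is bounded for each $\sigma$. Hence, for almost every $(\sigma,w)$,
\[
\E[\tau_g\mid s(H_g)=\sigma,W_g=w]=\E[\phi_\sigma\mid s(H_g)=\sigma,W_g=w].
\]
The distribution of observables determines the right side, and therefore also $\beta=\mathrm{Cov}[\tau_g,W_g]/\Var[W_g]$.

\paragraph{Necessity.} Suppose \eqref{eq:criterion} has no solution on some level set. It is a linear system in the finitely many coefficients of $P$, so it already has no solution on a finite subset $\Sigma$.

\emph{Step 1: A finite support.} Each point of $\Sigma$ is interior, relative to $\mathcal H$, to a simplex with vertices in $\mathcal U$. Each vertex is a finite convex combination of matrices $zx^\top$. Collect the points involved as $(x_l,z_l)\in\mathcal D$, $l\le L$, and put $H(Q)=\sum_lQ_lz_lx_l^\top$. This map sends $\{Q\in\R^L:\sum_lQ_l=1\}$ onto $\mathcal H$, and each element of $\Sigma$ is the image of a strictly positive probability vector.

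Suppose a polynomial vector $\tilde P$ of degree at most $n-1$ satisfied
\begin{equation}\label{eq:Q}
\tilde P(Q)^\top H(Q)=c^\top
\end{equation}
for all strictly positive probability vectors with $H(Q)\in\Sigma$. For each $H\in\Sigma$, the identity would hold on an open part, and hence on all, of the affine space $\{Q:\sum_lQ_l=1,\ H(Q)=H\}$. Composing $\tilde P$ with an affine right inverse of $Q\mapsto H(Q)$ would then solve \eqref{eq:criterion} on $\Sigma$. So there is a finite set $\mathcal Q$ of strictly positive probability vectors, all with the same release, on which \eqref{eq:Q} has no solution.

The $k\times LT$ matrix $[z_1\cdots z_L]$ has rank $k$, because $H(Q)$ is invertible for $Q\in\mathcal Q$. Let $R$ be a right inverse. Let $F_{Q,m}$ put mass $Q_l/(2T)\pm(Rm)_{lt}/2$ on $(Y,X,Z)=(\pm e_t,x_l,z_l)$. For $Q\in\mathcal Q$ and small $m$, this is a probability distribution with moments $H(Q)$ and $m$. It is linear in $(Q,m)$.

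\emph{Step 2: A direction for the effect.} Let $\mathcal P$ be the finite-dimensional space of functions
\[
f(Q,\theta)=p(Q,H(Q)\theta)\quad\text{on }\mathcal Q\times\R^k,\qquad p\text{ a polynomial of degree at most }n .
\]
The probability of any sample of size $n$ from $F_{Q,H(Q)\theta}$ belongs to $\mathcal P$. Since $H(Q)$ is linear in $Q$, the space $\mathcal P$ is invariant under translations of $\theta$, and hence under differentiation in $\theta$. It also contains the homogeneous components in $\theta$ of its elements. The subspace $\Psi\subset\mathcal P$ of functions that do not depend on $Q$ inherits these properties.

Let $\Lambda=\{a:a^\top\theta\in\Psi\}$. The linear forms in $\mathcal P$ are the functions $\tilde P(Q)^\top H(Q)\theta$ with $\deg\tilde P\le n-1$, so $c\notin\Lambda$. Choose $v\perp\Lambda$ with $c^\top v=1$. If $\psi\in\Psi$ is homogeneous of degree $j\ge1$, its partial derivatives of order $j-1$ are linear forms in $\Psi$, and $\partial_v$ annihilates them. Thus $\partial_v\psi$ is homogeneous of degree $j-1$ with vanishing derivatives of that order, so it is zero. Consequently $\psi(\theta+\epsilon v)=\psi(\theta)$ for all $\psi\in\Psi$ and all $\epsilon$.

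\emph{Step 3: Hiding a shift.} Let $\Theta=\{0,\delta,\dots,n\delta\}^k$ with $\delta>0$ small, and let $\mu$ be uniform on $\mathcal Q\times\Theta$. The linear functional
\[
\lambda_\epsilon(f)=\int[f(Q,\theta-\epsilon v)-f(Q,\theta)]\,d\mu,\qquad f\in\mathcal P,
\]
vanishes on $\Psi$ and tends to zero with $\epsilon$.

Consider the signed measures on $\mathcal Q\times\Theta$ whose $\theta$-marginal is zero. A function $f\in\mathcal P$ integrates to zero against all of them exactly when $f(\cdot,\theta)$ is constant for each $\theta\in\Theta$. A polynomial of degree at most $n$ that vanishes on $\Theta$ is zero, so this happens exactly when $f\in\Psi$. These measures therefore represent every functional on $\mathcal P$ that vanishes on $\Psi$. Using a fixed linear right inverse, we represent $\lambda_\epsilon$ by such a measure $\eta_\epsilon$, with $\eta_\epsilon\to0$ as $\epsilon\to0$.

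For small $|\epsilon|$, $\mu_\epsilon=\mu+\eta_\epsilon$ is a probability distribution with uniform $\theta$-marginal, and $\int f\,d\mu_\epsilon=\int f(Q,\theta-\epsilon v)\,d\mu$. Translation invariance of $\mathcal P$ gives
\begin{equation}\label{eq:hide}
\int f(Q,\theta+\epsilon v)\,d\mu_\epsilon=\int f\,d\mu\qquad\text{for all }f\in\mathcal P .
\end{equation}

\emph{Step 4: The populations.} Fix $\beta$ near zero. Independently of $W_g$, draw $\alpha_g$ uniformly from $\Theta$. Using one further uniform variable, generate for each $w$ a vector $Q_g(w)$ with distribution $\mu_{\beta w}(\cdot\mid\alpha_g)$. Let $F_g(w)=F_{Q,H(Q)\theta}$ at $Q=Q_g(w)$ and $\theta=\alpha_g+\beta wv$. This is well defined because the policy is bounded. Assumption~\ref{as:main} holds with $B_0=\beta v$, so $c^\top B_0=\beta$. The release is constant. By \eqref{eq:hide}, the distribution of the sample given $W_g=w$ depends on neither $w$ nor $\beta$. \qed

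\paragraph{Releases that depend on the distribution of $(X,Z)$.} A polytope as in Step 1 is a finite union of full-dimensional simplices with vertices among the matrices $z_lx_l^\top$. The interior of one of them meets $\mathcal U$. On the support given by its vertices, $Q\mapsto H(Q)$ is an affine bijection, so the release is a continuous function of $H$ on a smaller open set. The construction above can be carried out on this support. Hence \eqref{eq:criterion} remains necessary on the smaller set, and our lower bounds use nothing else.

\subsection{Proof of Proposition \ref{prop:estimation} and Corollary \ref{cor:weights}}

For i.i.d.\ pairs $(a_i,b_i)\in\R^j\times\R^j$ with $a_1b_1^\top$ integrable and $n\ge j$, we have the classical identity
\begin{equation}\label{eq:det}
\E\det\Big(\sum_{i=1}^na_ib_i^\top\Big)=\frac{n!}{(n-j)!}\det\E[a_1b_1^\top].
\end{equation}
To see this, expand the determinant column by column. A term that uses the same unit twice has two parallel columns and vanishes. Each remaining term has independent columns, so its mean is $\det\E[a_1b_1^\top]$.

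Split $x$ and $m_g$ after coordinate $j-1$ as $(x',x'')$ and $(m',m'')$, and let $A'$ be the block of $H_g$ below $A$. The first $j-1$ equations of $x^\top H_g=e_k^\top$ give $x'^\top=-x''^\top A'A^{-1}$. With $s=s(H_g)$, \eqref{eq:det} yields
\[
\E_{F_g}[\hat\tau_g]=\det\begin{pmatrix}A&m'\\ s^\top A'&s^\top m''\end{pmatrix}
=x''^\top(m''-A'A^{-1}m')=x^\top m_g=\tau_g .
\]

The same expansion shows that $\hat\tau_g$ is a U-statistic of order $j\le k$. Its kernel is a combination of products of $j$ independent factors with uniformly bounded second moments, because $s$ is bounded on $\mathcal U_0$. The variance of such a statistic is at most $j/n$ times that of its kernel \citep{Hoeffding}. Hence $\varepsilon_g=\hat\tau_g-\tau_g$ satisfies $\E_{F_g}[\varepsilon_g^2]\le C'/n$ for a constant $C'$.

The pairs $(\hat\tau_g,W_g)$ are i.i.d.\ and satisfy $\hat\tau_g=c^\top\alpha_g+\beta W_g+\varepsilon_g$. Here $\alpha_g$ is bounded and independent of $W_g$, and $\E[\varepsilon_g\mid W_g,\alpha_g]=0$. This is a correctly specified regression with a bounded regressor and square-integrable errors. Asymptotic normality and consistency of the robust variance estimator follow, with
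\[
V_n=\frac{\E[(W_g-\E W_g)^2\varepsilon_g^2]}{\Var[W_g]^2}\le\frac{C'}{n\Var[W_g]}.
\]
Given the policies, $\sqrt G(\hat\beta-\beta^\star)$ has mean zero and variance $O_p(1/n)$, which proves the last claim.

For the corollary, \eqref{eq:det} and Cramer's rule give $\E_{F_g}[\omega_g]=1$ and $\E_{F_g}[\omega_g\hat\theta_g]=\theta_g$, with bounded second moments. The estimating equations are linear, and their summands have mean zero at $(\E\alpha_g,B_0)$. Their normalized coefficient matrix converges to the nonsingular matrix $\E[(1,W_g)^\top(1,W_g)]$. The central limit theorem completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:main}}

\paragraph{Upper bounds.} For IV and OLS, use \eqref{eq:release} and Proposition~\ref{prop:estimation}. In the saturated model, $k-1$ shares determine $H$. Alternatively, split the categories into $\lceil k/n\rceil$ blocks of size at most $n$ and release the product of the shares in each block. On a level set, $1/\pi_j$ is a constant times the product of the other shares in its block, so \eqref{eq:criterion} holds.

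\paragraph{Lower bounds.} Suppose a release of dimension $r$ identifies $\beta$. By Proposition~\ref{prop:criterion} and Lemma~\ref{lem:level} below, there is $P$ of degree at most $n-1$ such that the complex solutions of $H^\top P(H)=c$ have a component of codimension at most $r$ in the complexification of $\mathcal H$.

In the saturated model, Lemma~\ref{lem:diag} gives $r\ge k-1$ or $rn\ge k$. This proves (b).

In the IV and OLS models with $n\ge2$, apply Lemma~\ref{lem:max} to $H^\top$ with $\ell=1$ and $d=n-1$. It gives $r\ge k-n+1$ and $r\ge k-2n+2$, respectively.

If $n=1$, then $P$ is a constant vector $p\neq0$. Since $H_{11}=1$ and $c_1=0$, we have $p_i\ne0$ for some $i\ge2$. Suppose $y^\top Vp=0$ for all symmetric $V$ with $V_{11}=0$. Then row $i$ of $yp^\top+py^\top$ vanishes, which gives first $y_i=0$ and then $y=0$. The $k$ equations $H^\top p=c$ are thus independent in both models, and $r\ge k$.

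For all $n$, the bound $r\ge1$ follows from Proposition~\ref{prop:tables}(c), whose proof uses only Proposition~\ref{prop:criterion}. This proves (a).

It remains to show that $r\ge\lceil k/n\rceil$ for OLS when $n\ge2$. An affine image of the vertices of a regular simplex can match any mean and positive definite covariance in $\R^{k-1}$. So any element of $\mathcal U$ equals $\mathbf X\diag(\pi)\mathbf X^\top$, with $\pi$ uniform and $\mathbf X$ an invertible matrix whose first row consists of ones. Each entry of $\tilde c=\mathbf X^{-1}e_k$ is a nonzero rational function of the other rows. After a small perturbation of those rows, all entries of $\tilde c$ are nonzero and the product is still in $\mathcal U$.

Now fix $\mathbf X$ and vary $\pi$ in a small open set. Equation \eqref{eq:criterion} becomes $(\mathbf X^\top P)^\top\diag(\pi)=\tilde c^\top$. The induced release of $\pi$ thus satisfies the criterion in a saturated model. Part (b) gives $r\ge\min\{\lceil k/n\rceil,k-1\}=\lceil k/n\rceil$. \qed

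\subsection{Proof of Proposition \ref{prop:vector}}

\paragraph{Lower bound.} By Proposition~\ref{prop:criterion}, $H^{-1}$ is a polynomial of degree at most $n-1$ on each level set. If $n=1$, level sets are single points, and Lemma~\ref{lem:level} gives $r\ge k^2-1$, which suffices. If $n\ge2$, Lemmas~\ref{lem:level} and~\ref{lem:max}, applied to $\ell$ rows of $H^{-1}$, give $r\ge\ell(k-\ell n+1)$. When $k<2n$, take $\ell=1$ to get $r\ge1+(k-n)$. When $k\ge2n$, take $\ell=\lfloor k/(2n)\rfloor\ge k/(4n)$ to get $r\ge1+k^2/(8n)$. Both imply the stated bound.

\paragraph{Upper bound.} Fix $H_0\in\mathcal U$. Write $k=k_1+\dots+k_n$ with $1\le k_i\le\lceil k/n\rceil$, and let $J=\{i:k_i\ge2\}$. Put $N_0=\diag(1\cdot I_{k_1},\dots,n\cdot I_{k_n})$. Let $\mathcal N$ be the set of real matrices $N$ near $N_0$ such that $N-iI$ has rank $k-k_i$ for each $i\in J$.

The $i$th condition says that a $k_i\times k_i$ Schur complement vanishes. The derivative of that complement at $N_0$ extracts the $i$th diagonal block. So $\mathcal N$ is a manifold, and its tangent space at $N_0$ is complementary to the space $\mathcal B$ of matrices supported on the diagonal blocks in $J$. By the inverse function theorem, each $H$ near $H_0$ has a locally unique, smooth representation
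\[
H=MN,\qquad M=H_0N_0^{-1}(I+\Delta),\qquad \Delta\in\mathcal B,\quad N\in\mathcal N .
\]
Release $(\Delta,\det H)$. Since $k_i^2\le(k_i+2)(k_i-1)$ for $i\in J$, its dimension is
\[
1+\sum_{i\in J}k_i^2\le1+(\lceil k/n\rceil+2)(k-n)\le1+4k(k-n)/n .
\]

On a level set, $M$ and $\det N$ are constant and $N=M^{-1}H$ is linear in $H$. Write $\adj(tI-N)=\sum_{j=0}^{k-1}t^{k-1-j}A_j(N)$, where $A_j$ has degree $j$. At $t=i\in J$, every $(k-1)\times(k-1)$ submatrix of $tI-N$ has corank at least $k_i-1$, so its determinant vanishes to at least that order. The adjugate is therefore divisible by $\prod_{i\in J}(t-i)^{k_i-1}$, a fixed monic polynomial of degree $k-n$. By long division, the coefficients of the quotient are fixed linear combinations of $A_0,\dots,A_{n-1}$.

Setting $t=0$ shows that $\adj N$ agrees on $\mathcal N$ with a polynomial of degree at most $n-1$. The same then holds for $H^{-1}=\adj(N)M^{-1}/\det N$ on the level set, and Proposition~\ref{prop:criterion} applies. \qed

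\subsection{Proof of Proposition \ref{prop:tables}}

The level sets of a table are $(H+\mathcal V)\cap\mathcal U$. If \eqref{eq:criterion} holds, then $c^\top(H+tV)^{-1}$ is a polynomial of degree at most $n-1$ for small $t$. Its $n$th Taylor coefficient vanishes, which is \eqref{eq:nilpotent}. Conversely, \eqref{eq:nilpotent} gives
\[
c^\top H^{-1}\sum_{j=0}^{n-1}(-VH^{-1})^j\,(H+V)=c^\top\qquad\text{for all }V\in\mathcal V,
\]
which is \eqref{eq:criterion}.

(a) A vector annihilated by some power of a $k\times k$ matrix is annihilated by its $k$th power.

(b) Here $H$ is positive definite and $K=H^{-1/2}VH^{-1/2}$ is symmetric. Condition \eqref{eq:nilpotent} says $K^nH^{-1/2}c=0$, and $K^n$ has the same kernel as $K$.

(c) The identity $c^\top M(VM)^n=0$ is homogeneous in $M$ and holds at $M=H^{-1}$ for all $H\in\mathcal U$. It therefore holds on an open set, and hence for all matrices in the IV model and all symmetric matrices in the OLS model. Taking $M=ab^\top$ gives $(c^\top a)(b^\top Va)^nb^\top=0$ for all $a,b$, so $V=0$. For OLS, take $b=a$ and use the symmetry of $V$.

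(d) The matrix $VH^{-1}$ is strictly block lower triangular, so its $b$th power is zero. \qed

\subsection{Technical lemmas}

We use standard facts about complex algebraic sets \citep{Chirka}. If an irreducible set of codimension $r$ meets an affine subspace of dimension greater than $r$, the intersection has positive dimension at each of its points. Through any point at which a set has positive dimension passes a nonconstant holomorphic curve in that set. An irreducible set of positive dimension is unbounded and obeys the maximum modulus principle.

\begin{lemma}\label{lem:level}
Every release of dimension $r$ has a level set with the following property. Any algebraic subset of the complexification of $\mathcal H$ that contains it has an irreducible component of codimension at most $r$.
\end{lemma}

\begin{proof}
Let $h=\dim\mathcal H$. The claim is trivial if $r\ge h$. Otherwise, restrict the release to a closed $h$-dimensional cube in $\mathcal U$. A continuous map from such a cube to $\R^r$ has a fiber of topological dimension at least $h-r$ \citep[Theorem VI.7]{HW}. The real points of a complex algebraic set have topological dimension at most the complex dimension of that set \citep[see][Section 2.8]{BCR}.
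\end{proof}

\begin{lemma}\label{lem:max}
Let $\mathbb L$ be either the space of all complex $k\times k$ matrices, with $\kappa=1$ and $1\le\ell\le k$, or the space of complex symmetric ones, with $\kappa=2$ and $\ell=1$. Let $E$ be a $k\times\ell$ matrix of rank $\ell$. Let $P$ be a $k\times\ell$ matrix of polynomials of degree at most $d$, where $d\ge1$. Then every irreducible component of
\[
\{H\in\mathbb L:H_{11}=1,\ HP(H)=E\}
\]
has codimension at least $\ell(k-\ell-\kappa\ell d+1)$ in the hyperplane $\{H_{11}=1\}$.
\end{lemma}

\begin{proof}
Put $q=\kappa\ell d$, and suppose a component has codimension $r<\ell(k-\ell-q+1)$. In particular $1\le q\le k-\ell$. An asterisk denotes the conjugate transpose.

\emph{Step 1: An extremal matrix.} The closure $\mathcal K$ of the cone over the component is irreducible and has codimension $r$ in $\mathbb L$. Use $H_{11}$ to make $P$ homogeneous of degree $d$. Then
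\begin{equation}\label{eq:cone}
HP(H)=H_{11}^{d+1}E\qquad\text{on }\mathcal K .
\end{equation}
The function
\[
u(H)=\frac{\det\big(P(H)^*P(H)\big)}{\|H\|^{2\ell d}}
\]
is continuous and scale invariant on $\mathcal K\setminus\{0\}$. It is positive on the original component, where $P$ has rank $\ell$. So it attains a positive maximum at some $H_0$ with $\|H_0\|=1$. Multiplying $P$ and $E$ on the right by a constant invertible matrix only rescales $u$. We may therefore assume that $P_0=P(H_0)$ has orthonormal columns, so that $u(H_0)=1$.

\emph{Step 2: Perturbations.} For $y\in\C^{k\times\ell}$ define
\[
V_y=\begin{cases}yP_0^*&\text{if }\kappa=1,\\[2pt]
yP_0^*+\bar P_0y^\top-(P_0^\top y)\bar P_0P_0^*&\text{if }\kappa=2.\end{cases}
\]
The map $y\mapsto V_y\in\mathbb L$ is complex linear, $V_yP_0=y$, and $\|V_y\|^2\le\kappa\|y\|^2$. In the symmetric case the exact value is $2\|y\|^2-|P_0^\top y|^2$.

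We claim that every subspace $\mathcal Y\subset\C^{k\times\ell}$ of dimension greater than $r$ contains some $y\ne0$ for which there are $z\in\C^{k\times\ell}$ and $\gamma\in\C$ with
\begin{equation}\label{eq:key}
H_0z+y=\gamma\,(H_0)_{11}^d\,E,\qquad \|z_\perp\|^2\le q\|y\|^2,
\end{equation}
where $z_\perp=(I-P_0P_0^*)z$.

The set $\mathcal K\cap\{H_0+V_y:y\in\mathcal Y\}$ has positive dimension at $H_0$. It therefore contains a holomorphic curve $H(\zeta)=H_0+\zeta^aV_y+O(\zeta^{a+1})$ with $a\ge1$ and $0\ne y\in\mathcal Y$. Along this curve, $P=P_0+\zeta^az+O(\zeta^{a+1})$ for some $z$. The coefficient of $\zeta^a$ in \eqref{eq:cone} gives the equation in \eqref{eq:key}.

For the inequality, write $P=P_0S+P_\perp$ along the curve, where $S=P_0^*P$ is holomorphic and $S(0)=I$. Then
\[
\log\det(P^*P)=\log|\det S|^2+\log\det\big(I+(P_\perp S^{-1})^*P_\perp S^{-1}\big).
\]
The first term is harmonic near $\zeta=0$ and vanishes at that point. The mean of $\log\det(P^*P)$ over the circle $|\zeta|=\rho$ is thus $\rho^{2a}\|z_\perp\|^2+o(\rho^{2a})$. The same calculation, with $H$ viewed as one long column, bounds the mean of $\log\|H\|^2$ by $\rho^{2a}\|V_y\|^2+o(\rho^{2a})$. Since $\log u\le0$ on the curve, letting $\rho\to0$ gives $\|z_\perp\|^2\le\ell d\|V_y\|^2\le q\|y\|^2$. This proves the claim.

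\emph{Step 3: Choosing the subspace.} Let $\Pi$ be the orthogonal projection onto the complement of the column space of $E$. By \eqref{eq:cone}, $\Pi H_0P_0=0$. Let $\sigma_1\ge\dots\ge\sigma_{k-\ell}$ be the singular values of $\Pi H_0$ as a map into the range of $\Pi$, with left singular vectors $\xi_1,\dots,\xi_{k-\ell}$. Since $\sum_j\sigma_j^2\le\|H_0\|^2=1$, we have $q\sigma_q^2\le1$.

Suppose $q\sigma_q^2<1$. Let $\mathcal Y$ consist of the matrices whose columns lie in the span of $\xi_q,\dots,\xi_{k-\ell}$. Its dimension is $\ell(k-\ell-q+1)>r$. Applying $\Pi$ to \eqref{eq:key} gives $y=-\Pi H_0z_\perp$. Projecting onto that span, we obtain
\[
\|y\|^2\le\sigma_q^2\|z_\perp\|^2\le q\sigma_q^2\|y\|^2<\|y\|^2,
\]
a contradiction.

Suppose instead that $q\sigma_q^2=1$. Then $H_0=\Pi H_0$, and this matrix has rank $q$. Hence $H_0P_0=0$, and \eqref{eq:cone} forces $(H_0)_{11}=0$. Since $d\ge1$, the equation in \eqref{eq:key} reads $y=-H_0z$. Let $\mathcal Y$ consist of the matrices whose columns are orthogonal to the range of $H_0$. Its dimension is $\ell(k-q)>r$, yet it contains no nonzero matrix of the form $-H_0z$. This is again a contradiction.
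\end{proof}

\begin{lemma}\label{lem:diag}
Let $c_1,\dots,c_k$ be nonzero, and let $P_1,\dots,P_k$ be polynomials of degree at most $n-1$. Suppose the equations $\pi_jP_j(\pi)=c_j$, $j\le k$, hold on an irreducible algebraic subset $\mathcal X$ of $\{\pi\in\C^k:\sum_j\pi_j=1\}$ with codimension $r\le k-2$. Then $rn\ge k$.
\end{lemma}

\begin{proof}
Within $\{v:\sum_jv_j=0\}$, setting $r+1$ given coordinates to zero defines a subspace of codimension $r+1$. A generic subspace $\mathcal Y$ of dimension $r+1$ meets each of these finitely many subspaces only at zero. By compactness, there is $\epsilon>0$ such that every $v\in\mathcal Y$ has at least $k-r$ coordinates of modulus at least $\epsilon\|v\|$.

Fix $\pi^0\in\mathcal X$, and let $\mathcal C$ be an irreducible component of $\mathcal X\cap(\pi^0+\mathcal Y)$. It has positive dimension. For large $\pi\in\mathcal C$, at least $k-r$ coordinates are bounded below in modulus by a positive multiple of $\|\pi\|$. Every coordinate satisfies $|\pi_j|=|c_j|/|P_j(\pi)|$, which is bounded below by a positive multiple of $\|\pi\|^{1-n}$. Therefore, for some $\epsilon'>0$ and all large $\pi\in\mathcal C$,
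\[
\Big|\prod_j\pi_j\Big|\ge\epsilon'\|\pi\|^{k-r}\|\pi\|^{r(1-n)}=\epsilon'\|\pi\|^{k-rn}.
\]
If $rn<k$, the holomorphic function $1/\prod_j\pi_j$ is nonzero on $\mathcal C$ and tends to zero at infinity. It is then nonconstant and attains its maximum modulus, which is impossible.
\end{proof}

\end{document}
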